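# The Optimal Convergence Rate of Degenerate Diffusion and Discrete-Time Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

DDIM, discrete-time flow matching and the Degenerate Diffusion Model share one deterministic sampler. Dolga, Dahake and Barber showed that, at the optimum of the training objective, it recovers a finite training set as the number of steps $T$ tends to infinity. We determine the rate. For data with Shannon entropy at most $H$, variance at most $R^2$ and separation at least $b$, the worst-case error of the best schedule is $\Theta(\min\{1,H\log(R/b)/T\})$, for all $T$ up to a constant multiple of $\min\{e^H,(R/b)^{1/12}\}$. The constants are absolute and the dimension does not appear. The upper bound follows from a mutual information inequality for general data. The same inequality gives a first-order rate for every schedule on a finite training set, and weak convergence without finite support.

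## 1 Introduction

Diffusion and flow models are often sampled deterministically, using DDIM (Song et al., 2021) or Euler steps along a learned velocity field (Lipman et al., 2023; Liu et al., 2023). Dolga et al. (2026) derive this sampler from a discrete-time variational objective. Their main theorem concerns $N$ equally weighted training points: as the largest step size $h$ vanishes, the optimal generator lands next to each point with probability tending to $1/N$.

The error bound in their proof decays only logarithmically in $h$, and it requires a number of steps exponential in a power of the dimension. Polynomial rates are known for specially graded schedules. The best we know of has order $k\log^3T/T$, where $k$ is an intrinsic dimension defined by covering numbers (Liang et al., 2025; Roy et al., 2026). It leaves open which of these factors are needed, and whether another schedule could do better.

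We strengthen the theorem of Dolga et al. in three ways. First, we bound the total variation error, for any data of finite variance, by the relative step size times the mutual information between the data and the noisy state (Theorem 1). Second, under their assumptions, we prove a dimension-free rate of order $h(\log N)^{3/2}$ for every schedule (Theorem 2), and we extend weak convergence to general data (Corollary 1). Third, we find the best rate that any schedule can guarantee over data of given entropy, variance and separation, with no logarithmic gap (Theorem 3). This last statement is our main result.

## 2 Background

### 2.1 The Deterministic Sampler

We write $\langle\cdot\rangle$ for expectation and $\phi$ for the standard Gaussian density. The letters $c,C$ denote positive absolute constants. Let $x_0\sim q$ on $\mathbb R^d$ have variance $V=\langle\|x_0-\langle x_0\rangle\|^2\rangle<\infty$, and let $\epsilon\sim\phi$ be independent of it.

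A schedule $0=\lambda_0<\dots<\lambda_T=1$ defines the forward states $x_t=(1-\lambda_t)x_0+\lambda_t\epsilon$. Its largest step is $h=\max_t(\lambda_t-\lambda_{t-1})$. At the optimum of the spread objective of Dolga et al., or of the flow matching loss, the sampler is

$$\hat x_T\sim\phi,\qquad \hat x_{t-1}=\frac{\lambda_{t-1}}{\lambda_t}\,\hat x_t+\Big(1-\frac{\lambda_{t-1}}{\lambda_t}\Big)\langle x_0\mid x_t=\hat x_t\rangle. \tag{1}$$

All our results concern (1).

### 2.2 Mutual Information and Denoising Error

For $a\ge0$, let $U_a=ax_0+\epsilon$ have density $p_a$. Let $m_a(u)$ and $C_a(u)$ be the mean and covariance of $x_0$ given $U_a=u$. Differentiating the posterior gives $\nabla m_a=aC_a$. The denoising error $M(a)=\langle\operatorname{tr}C_a(U_a)\rangle$ is nonincreasing, with $M(0)=V$.

Let $I(a)$ be the mutual information between $x_0$ and $U_a$, in nats. For any input of finite variance, the I-MMSE identity (Guo et al., 2005) states that

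$$I(a)=\int_0^a sM(s)\,ds. \tag{2}$$

Monotonicity of $M$ and the bound $\int_0^sM\le sV$ then give

$$M(a)\le\frac{2I(a)}{a^2},\qquad \Big(\int_0^aM\Big)^2=2\int_0^aM(s)\Big(\int_0^sM\Big)ds\le2VI(a). \tag{3}$$

We always have $I(a)\le\frac d2\log(1+a^2V/d)$. For discrete data, $I(a)$ is also at most the Shannon entropy of $q$.

## 3 Convergence Rates

### 3.1 Sampler Reparameterisation

For $0\le k\le T-1$, set $a_k=1/\lambda_{T-k}-1$ and $u_k=\hat x_{T-k}/\lambda_{T-k}$. With $\Delta_k=a_{k+1}-a_k$, dividing (1) by $\lambda_{t-1}$ for $t\ge2$ gives

$$u_0\sim\phi,\qquad u_{k+1}=u_k+\Delta_k\,m_{a_k}(u_k),\qquad \hat x_0=m_{a_{T-1}}(u_{T-1}). \tag{4}$$

A schedule is therefore any sequence $0=a_0<\dots<a_{T-1}$. An exact sampler would have $u_k\sim p_{a_k}$.

### 3.2 An Information Bound

We write $\mathrm{TV}$ for the total variation distance between the laws of two variables. The error of one step is controlled by the denoising error alone.

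**Lemma 1 (One step).** *For all $a\ge0$ and $\Delta>0$,*

$$\mathrm{TV}\big(U_a+\Delta m_a(U_a),\,U_{a+\Delta}\big)\le a\Delta\,\big(M(a)-M(a+\Delta)\big)+\tfrac12\Delta^2M(a). \tag{5}$$

Summing over the steps gives the following bound.

**Theorem 1 (Information bound).** *Let $1\le j\le T-1$. Let $\omega$ be nondecreasing and continuously differentiable, with $\Delta_k\le\omega(a_k)$ for all $k<j$. Then*

$$\mathrm{TV}(\hat x_{T-j},x_{T-j})\le\tfrac12\omega(0)^2V+\int_0^{a_j}\Big(\tfrac32\omega+(a+\omega)\omega'\Big)M\,da. \tag{6}$$

*In particular, if $\Delta_k\le\alpha+\delta a_k$ for all $k<j$, with $0\le\delta\le1$, then*

$$\mathrm{TV}(\hat x_{T-j},x_{T-j})\le4\delta I(a_j)+4\alpha\sqrt{VI(a_j)}+\tfrac12\alpha^2V. \tag{7}$$

Both proofs are in Appendix A. The condition with $\alpha=\delta$ simply says that $\lambda_t\le(1+\delta)\lambda_{t-1}$.

### 3.3 Convergence to the Data Distribution

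We now return to the setting of Dolga et al.

**Theorem 2 (Rate for every schedule).** *Let $q$ be uniform on $N\ge2$ points $x_0^1,\dots,x_0^N\in\mathbb R^d$ at mutual distance at least $b$. Suppose $h\le c\min\{1,b/\sqrt{\log N}\}$, and set $\gamma_T=(N-1)\,b\,e^{-b^2/(16\lambda_1^2)}$. Then*

$$\sum_{n=1}^N\Big|P\big(\|\hat x_0-x_0^n\|\le\gamma_T\big)-\frac1N\Big|\le Ch\Big(\sqrt{V\log N}+\frac{(\log N)^{3/2}}b\Big). \tag{8}$$

Letting $h\to0$ recovers their theorem, with a radius no larger than the one in their proof. The result covers the uniform schedule, where $h=1/T$. Finite support can be dropped if the last step is not exponentially short.

**Corollary 1 (General data).** *Let $q$ be any distribution of finite variance. Along any sequence of schedules with $h\to0$ and $\lambda_1\ge e^{-1/h}$, the law of $\hat x_0$ converges weakly to $q$.*

The proofs are in Appendices B and C.

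## 4 The Optimal Rate

For $R\ge b>0$, let $\mathcal Q(H,R,b)$ contain the distributions with finitely many atoms $x_0^n$ and weights $\pi_n$, in any dimension, such that

$$-\sum_n\pi_n\log\pi_n\le H,\qquad V\le R^2,\qquad \min_{n\ne l}\|x_0^n-x_0^l\|\ge b.$$

For $0<\gamma<b/2$, we measure the error by the mass missing from the balls around the atoms,

$$\mathrm{Err}_\gamma=\sum_n\big(\pi_n-P(\|\hat x_0-x_0^n\|\le\gamma)\big)_+.$$

A more lenient measure, $\mathrm{Err}$, is the total variation distance between $q$ and the law of the atom nearest to $\hat x_0$. We have $\mathrm{Err}\le\mathrm{Err}_\gamma$. We prove the upper bound for the stricter measure and the lower bound for the more lenient one.

**Theorem 3 (Optimal rate).**

*(i) Let $H\ge1$, $T\ge2$ and $0<\gamma<b/2$. There is a $T$-step schedule, depending only on $H,R,\gamma,T$, such that every $q\in\mathcal Q(H,R,b)$ satisfies*

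$$\mathrm{Err}_\gamma\le C\,\frac{H\log(RT/\gamma)}T.$$

*(ii) Let $2\le T\le c\min\{e^H,(R/b)^{1/12}\}$. For every $T$-step schedule, some $q\in\mathcal Q(H,R,b)$ satisfies*

$$\mathrm{Err}\ge c\min\Big\{1,\frac{H\log(R/b)}T\Big\}.$$

*Consequently, in the range of (ii) and up to absolute constants,*

$$\inf_{\text{schedules}}\ \sup_{q\in\mathcal Q(H,R,b)}\mathrm{Err}\ \asymp\ \inf_{\text{schedules}}\ \sup_{q\in\mathcal Q(H,R,b)}\mathrm{Err}_{b/3}\ \asymp\ \min\Big\{1,\frac{H\log(R/b)}T\Big\}.$$

Within this range, reaching a small error $\varepsilon$ takes $\Theta(H\log(R/b)/\varepsilon)$ steps. The entropy and the number of length scales multiply, and no choice of schedule avoids this.

**Proof sketch.** For (i), we apply (7) to a shifted geometric schedule, using $I(a)\le H$.

For (ii), any schedule has a scale at which a constant fraction of the range is covered by steps of relative size at least $K/\theta$. Here $K$ is a large constant and $\theta\asymp1+T/\log(R/b)$. At this scale we place a heavy atom on the line, together with a tight cluster of total mass about $e^{-\theta}$.

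The posterior switches between the two across a front much narrower than one step. A convexity argument shows that few of the trajectories ending in the cluster are inside the front at a grid time. However, a constant fraction of the cluster's atoms can be reached only by such trajectories, so these atoms receive too little mass. Taking independent copies in many coordinates gives an error of order $\min\{1,H/\theta\}$. The full proofs are in Appendices D and E.

**Remarks.** For $N\ge3$ equally weighted points, part (i) applies with $H=\log N$. The hard instances in (ii) have unequal weights, and $R$ bounds their standard deviation rather than their diameter. We do not prove a matching lower bound for equal weights, or for $T$ beyond the stated range. As in Dolga et al., all statements assume the exact optimum, so they do not address the error of a trained network.

## 5 Related Work

Dolga et al. (2026) is our starting point. The proof of Theorem 2 keeps their division into high and low noise, and their idea of trapping the chain near one training point. We replace their Lipschitz comparison by Theorem 1, and use a trapping condition that does not involve the dimension.

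Following the density through each deterministic step by a change of variables is the approach of Li et al. (2024), Liang et al. (2025) and Tang and Yan (2025). Liang et al. prove $\mathrm{TV}\lesssim k\log^3T/T$ at a small positive noise level. They assume a support of radius $R_0\le T^{O(1)}$ whose log covering number at scale $r$ is $O(k\log(R_0/r))$. Roy et al. (2026) obtain a comparable rate for rectified flow, on a class of schedules that excludes the uniform one. These works also treat inexact denoisers, which we do not.

For the exact denoiser, Theorem 1 is sharper. Conditioning on a cell of a cover at scale $1/a$ shows that $I(a)$ is at most the log covering number plus $1/2$. Under the assumptions of Liang et al., (7) with $\delta\asymp\log T/T$ and $\alpha=\delta/R_0$ therefore gives $k\log^2T/T$. The mutual information can also be far smaller than the log covering number.

Information-theoretic bounds are established for stochastic samplers. Reeves and Pfister (2025) use the I-MMSE identity in discrete time, and Aghapour et al. (2026) bound the KL error by $O(H^2/T)$. Aghapour and Bayraktar (2026) and Wainwright (2026) develop further dimension-free bounds. Controlling the squared posterior covariance by the decrease of $M$ is an idea from stochastic localisation, used for diffusion by Benton et al. (2024). Lemma 1 carries it over to a deterministic step of any length.

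Earlier lower bounds include a single-step bound in Liang et al. (2025), and a first-order bound for DDIM on Gaussian data (Jiao et al., 2026). Theorem 3(ii) concerns the final sample, holds for every schedule, and matches the upper bound in all parameters. It is specific to (1). Other solvers can have a much better dependence on the accuracy (Gatmiry et al., 2026).

## 6 Conclusion

The error of the optimal deterministic sampler is governed by the mutual information between the data and the noisy state. This turns the consistency theorem for Degenerate Diffusion into a dimension-free, first-order rate for every schedule. Over data of given entropy, variance and separation, a shifted geometric schedule is optimal up to a constant in the range of Theorem 3. Whether equal weights allow a faster rate remains open.

## A Proofs of Lemma 1 and Theorem 1 (Information Bound)

**Change of variables.** Let $a'=a+\Delta$, $s=a'^2-a^2$ and $\Phi(u)=u+\Delta m_a(u)$. In this appendix we abbreviate $m=m_a(u)$ and $C=C_a(u)$. The Jacobian of $\Phi$ is $\mathrm{Id}+a\Delta C\succeq\mathrm{Id}$. Hence $\Phi$ is the gradient of a smooth, strongly convex function, and is a diffeomorphism of $\mathbb R^d$. The density $\tilde p$ of $\Phi(U_a)$ satisfies

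$$\tilde p(\Phi(u))=p_a(u)/\det(\mathrm{Id}+a\Delta C).$$

**Density ratio.** Since $\Phi(u)-a'x_0=(u-ax_0)-\Delta(x_0-m)$,

$$p_{a'}(\Phi(u))=p_a(u)\,\Big\langle e^{\Delta(x_0-m)^\top(u-ax_0)-\Delta^2\|x_0-m\|^2/2}\ \Big|\ U_a=u\Big\rangle.$$

The exponent has conditional mean $-(a\Delta+\Delta^2/2)\operatorname{tr}C$. By Jensen's inequality,

$$p_{a'}(\Phi(u))\ge p_a(u)\,e^{-s\operatorname{tr}C/2}. \tag{9}$$

Thus $p_{a'}/\tilde p\ge e^{-L(u)}$ at $\Phi(u)$, where

$$L(u)=\tfrac12\Delta^2\operatorname{tr}C+\operatorname{tr}\big[a\Delta C-\log(\mathrm{Id}+a\Delta C)\big]\ge0.$$

The total variation distance equals $\langle(1-p_{a'}/\tilde p)_+\rangle_{\tilde p}$, so it is at most $\langle L(U_a)\rangle$. Using $x-\log(1+x)\le x^2/(1+x)$ on each eigenvalue, and then $a\Delta\le s$,

$$L\le\tfrac12\Delta^2\operatorname{tr}C+a\Delta\operatorname{tr}\big[sC^2(\mathrm{Id}+sC)^{-1}\big]. \tag{10}$$

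**Decrease of the denoising error.** Let $W=\sqrt s\,x_0+\epsilon'$, with fresh standard Gaussian noise $\epsilon'$. The statistic $(aU_a+\sqrt sW)/a'$ is sufficient for $x_0$, and it equals $a'x_0$ plus standard Gaussian noise. The least mean squared error given $(U_a,W)$ is therefore $M(a')$.

Given $U_a=u$, the linear estimator $m+\sqrt s\,C(\mathrm{Id}+sC)^{-1}(W-\sqrt s\,m)$ has mean squared error $\operatorname{tr}[C(\mathrm{Id}+sC)^{-1}]$. Hence

$$M(a)-M(a')\ge\big\langle\operatorname{tr}[sC^2(\mathrm{Id}+sC)^{-1}]\big\rangle.$$

Together with (10), this proves Lemma 1. ∎

**Summation.** Applying a common map cannot increase total variation, and $u_0\sim p_0$. Hence $\mathrm{TV}(u_j,U_{a_j})$, which is the left side of (6), is at most the sum of the one-step errors. Put $M_k=M(a_k)$ and $F=a\omega+\omega^2/2$. By (5), the error of step $k$ is at most

$$\big(a_k\Delta_k+\tfrac12\Delta_k^2\big)(M_k-M_{k+1})+\tfrac12\Delta_k^2M_{k+1}\le F(a_k)(M_k-M_{k+1})+\tfrac12\int_{a_k}^{a_{k+1}}\omega M.$$

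As $F$ is nondecreasing and $M$ is nonincreasing, summation by parts gives

$$\sum_{k<j}F(a_k)(M_k-M_{k+1})\le F(0)V+\sum_{k=1}^{j-1}\big(F(a_k)-F(a_{k-1})\big)M_k\le F(0)V+\int_0^{a_j}F'M.$$

This proves (6). For $\omega=\alpha+\delta a$, the integrand of (6) is $\big((\tfrac32+\delta)\alpha+(\tfrac52+\delta)\delta a\big)M$, and (7) follows from (2) and (3). ∎

## B Proof of Theorem 2 (Rate for Every Schedule)

**Setup.** Let $j$ be the largest index with $\lambda_{T-j}\ge2h$. Then $\lambda_{T-j}<3h\le1/2$, so

$$a_j\ge\frac1{6h},\qquad 1+a_j\le\frac1{2h}.$$

For $t=T-k$ with $k<j$, we have $\lambda_t\le2\lambda_{t-1}$. Hence

$$\Delta_k=\frac{\lambda_t-\lambda_{t-1}}{\lambda_t\lambda_{t-1}}\le2h(1+a_k)^2.$$

**High noise.** Take $\omega=2h(1+a)^2$, which is at most $1+a$ on $[0,a_j]$. Then (6) gives

$$\mathrm{TV}(u_j,U_{a_j})\le2h^2V+22h\int_0^\infty(1+a^2)M\,da. \tag{11}$$

By (3), $\int_0^\infty M\le\sqrt{2V\log N}$. With $A=4\sqrt{\log N}/b$, equation (2) gives $\int_0^Aa^2M\le A\log N$.

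For the remaining range, put $r_{nl}=\|x_0^n-x_0^l\|$ and $f_n(u)=\phi(u-ax_0^n)/N$. Since $p_a\ge2\sqrt{f_nf_l}$ for $n\ne l$,

$$M(a)=\frac12\sum_{n\ne l}r_{nl}^2\int\frac{f_nf_l}{p_a}\le\frac1{4N}\sum_{n\ne l}r_{nl}^2\,e^{-a^2r_{nl}^2/8}.$$

For $r\ge b$,

$$r^2\int_A^\infty a^2e^{-a^2r^2/8}\,da=\frac1r\int_{Ar}^\infty x^2e^{-x^2/8}\,dx\le\frac Cb\,e^{-A^2b^2/16}=\frac C{bN}.$$

Thus $\int_A^\infty a^2M\le C/b$. We may assume $h\sqrt V\le1$, since otherwise (8) is trivial. So (11) is bounded by the right side of (8).

**Trapping.** Start the sampler from $u_j=a_jx_0^l+\epsilon$. Consider the event

$$\epsilon^\top(x_0^n-x_0^l)\le a_jr_{nl}^2/8\quad\text{for all }n.$$

It fails with probability at most $Ne^{-a_j^2b^2/128}$, which is at most $Ch/b$ by the assumption on $h$.

On this event, write $u_k=a_kx_0^l+\epsilon+e_k$, so that $e_j=0$. Suppose $\|e_k\|\le a_kb/8$ for some $k\ge j$. The posterior weight of $x_0^n$ relative to $x_0^l$ is then

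$$\exp\big\{a_k(x_0^n-x_0^l)^\top(\epsilon+e_k)-a_k^2r_{nl}^2/2\big\}\le e^{-a_k^2r_{nl}^2/4}.$$

For small $c$ we have $a_kb\ge\sqrt2$, so $re^{-a_k^2r^2/4}$ decreases on $r\ge b$. Hence

$$\|m_{a_k}(u_k)-x_0^l\|\le(N-1)\,b\,e^{-a_k^2b^2/4}\le b/8.$$

By (4), $\|e_{k+1}\|\le a_{k+1}b/8$, so the bound holds at every later step. Since $a_{T-1}\ge1/(2\lambda_1)$, the last step gives $\|\hat x_0-x_0^l\|\le\gamma_T$.

**Conclusion.** For small $c$ we have $\gamma_T<b/2$, so the balls are disjoint. The left side of (8) is then at most $2\,\mathrm{Err}_{\gamma_T}\le2\,\mathrm{TV}(u_j,U_{a_j})+Ch/b$. ∎

## C Proof of Corollary 1 (General Data)

**High noise.** Let $j$ be the largest index with $\lambda_{T-j}\ge h^{3/4}$. Then $a_j\asymp h^{-3/4}$ and $I(a_j)=O(\log(1/h))$, where constants may now depend on $q$. By (7) with $\alpha=\delta=h^{1/4}$, we have $\mathrm{TV}(u_j,U_{a_j})\to0$. We may therefore start from $u_j=U_{a_j}$.

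**Energy.** For $j\le k\le T-1$, put $y_k=u_k/a_k$, $m_k=m_{a_k}(u_k)$ and

$$\mathcal E_k=-a_k^{-2}\log\big[(2\pi)^{d/2}p_{a_k}(u_k)\big].$$

Let $r_k=a_k/a_{k+1}$, with the conventions $r_{T-1}=0$, $y_T=\hat x_0$ and $\mathcal E_T=0$. Then $y_{k+1}-y_k=(1-r_k)(m_k-y_k)$.

The posterior mean of $e^{\|u_k-a_kx_0\|^2/2}$ is $e^{a_k^2\mathcal E_k}$. Jensen's inequality therefore gives $2\mathcal E_k\ge\|y_k-m_k\|^2+\operatorname{tr}C_{a_k}(u_k)$. Combining this with (9), which is not needed at $k=T-1$,

$$\mathcal E_{k+1}\le r_k^2\mathcal E_k+\tfrac12(1-r_k^2)\operatorname{tr}C_{a_k}(u_k)\le\mathcal E_k-\tfrac12(1-r_k)\|y_k-m_k\|^2.$$

**Limit.** We have $\sum_{k\ge j}(1-r_k)\le1+\log(1/\lambda_1)\le1+1/h$. Summing the last display and applying Cauchy–Schwarz gives

$$\|\hat x_0-y_j\|^2\le2\mathcal E_j(1+1/h).$$

Since $\langle\mathcal E_j\rangle=(I(a_j)+d/2)/a_j^2=O(h^{3/2}\log(1/h))$, the right side tends to zero in mean. Finally, $y_j=x_0+\epsilon/a_j\to x_0$. ∎

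## D Proof of Theorem 3(i) (Upper Bound)

Define $\delta$ by $(1+\delta)^{T-1}=1+RT/\gamma$, and use the schedule

$$a_k=\frac{\sqrt H}R\big((1+\delta)^k-1\big).$$

If $\delta>1$, the claim is trivial for large $C$. Otherwise $\delta\le C\log(RT/\gamma)/T$.

We have $\Delta_k=\alpha+\delta a_k$ with $\alpha=\delta\sqrt H/R$. So (7) gives $\mathrm{TV}(u_{T-1},U_{a_{T-1}})\le9\delta H$. At $a=a_{T-1}=T\sqrt H/\gamma$, Markov's inequality and (3) give

$$P\big(\|m_a(U_a)-x_0\|>\gamma\big)\le\frac{2H}{a^2\gamma^2}=\frac2{T^2}.$$

Hence $\mathrm{Err}_\gamma\le9\delta H+2/T^2$. ∎

## E Proof of Theorem 3(ii) (Lower Bound)

**Notation.** Put $\Lambda=\log(R/b)$, $c_0=10^{-5}$ and $n_0=16/c_0$. We choose a large absolute constant $K$, and then a large absolute integer $\theta_0$. Constants written $C$ do not depend on either. Set

$$\theta=\max\{\theta_0,\lceil10KT/\Lambda\rceil\}.$$

If $c$ is small enough, the assumption on $T$ gives

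$$1\le\log\theta\le H,\qquad \theta^3\le e^{\Lambda/4}. \tag{12}$$

It suffices to find $q\in\mathcal Q(H,R,b)$ with $\mathrm{Err}$ at least a constant multiple of $\min\{1,H/\theta\}$.

By (4), multiplying the data by $\kappa$ has the same effect on $\mathrm{Err}$ as multiplying every $a_k$ by $\kappa$. For data on the line with at least two atoms, $\hat x_0$ is a continuous, strictly increasing function of $u_0$. Ties between nearest atoms therefore have probability zero.

**Overview.** We first select a scale and a set of gaps, using only the schedule (E.1). We then show that, for a suitable distribution on the line, the sampler rarely reaches the atoms associated with these gaps (E.2). Finally, we take a product of independent copies (E.3).

### E.1 Choosing the Scale

**Very long steps.** Suppose that, for some $\kappa\in[b,R]$, no $\kappa a_k$ lies in $(1/10,20)$. Put mass $3/4$ at $0$ and $1/4$ at $\kappa$. This distribution is in $\mathcal Q(H,R,b)$. After rescaling to $\kappa=1$, we have $m_a(u)=1/(1+3e^{a^2/2-au})$.

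Let $k$ be the last index with $a_k\le1/10$, and suppose $u_0\le2$. Then $u_k\le2.1$ and $m_{a_k}(u_k)\le1/3$. Either this value is the output, or

$$u_{k+1}\le2.1+a_{k+1}/3\le a_{k+1}/2.$$

In the region $u\le a/2$ we have $m_a\le1/4$, so the chain never leaves it. In both cases $\hat x_0\le1/3$. Thus $\mathrm{Err}\ge1/4-P(u_0>2)>1/5$, and we are done.

We may therefore assume that $(x,200x)$ contains some $a_k$ for every $x\in[1/(10R),1/(10b)]$. Call $k$ *regular* if $a_k$ lies in this last interval. A regular index has a successor, and $a_{k+1}<200a_k$.

**Good steps.** Put $\tau_k=\log a_k$ and $\ell_k=\tau_{k+1}-\tau_k$. Call $k$ *good* if

$$\frac{e^{\Lambda/4}}R\le a_k\le\frac{e^{3\Lambda/4}}R,\qquad \ell_k\ge\frac K\theta,\qquad \ell_j\le10(\tau_j-\tau_k)\ \text{ for all regular }j>k. \tag{13}$$

The steps satisfying the first condition are regular, and their lengths $\ell_k$ sum to at least $\Lambda/2-6$. Those failing the second have total length at most $TK/\theta\le\Lambda/10$.

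If $k$ fails the third, then $[\tau_k,\tau_{k+1}]\subset[\tau_j-\ell_j/10,\tau_j]$ for some regular $j$. Such steps have total length at most $(\Lambda+6)/10$. Since $\Lambda$ is large by (12),

$$\sum_{k\text{ good}}\ell_k\ge\Lambda/4. \tag{14}$$

**Gaps.** For a scale $\kappa$, put $A_k=\kappa a_k$. Define the *front* $f_k$ and the *gap* $G_k$ by

$$f_k=\frac\theta{A_k}-\frac{A_k}2,\qquad G_k=[G_k^-,G_k^+]=[f_k-0.8\kappa\Delta_k,\ f_k-0.7\kappa\Delta_k].$$

For good $k$, let $\delta_k=e^{\ell_k}-1\in[\ell_k,199]$. A point $\rho$ lies in $G_k$ exactly when

$$\big(\tfrac12+\zeta\delta_k\big)A_k^2+\rho A_k=\theta\quad\text{for some }\zeta\in[0.7,0.8]. \tag{15}$$

Call a good $k$ *active* if $G_k$ meets $[0,1]$. For active $k$, (15) gives

$$\frac{\sqrt\theta}{20}\le A_k\le\sqrt{2\theta},\qquad \theta\ge\big(\tfrac12+0.7\delta_k\big)A_k^2\ge\tfrac12A_kA_{k+1}. \tag{16}$$

It follows that

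$$f_k-f_{k+1}=\kappa\Delta_k\Big(\frac\theta{A_kA_{k+1}}+\frac12\Big)\ge\kappa\Delta_k. \tag{17}$$

So $G_k\subset(f_{k+1},f_k)$. As $f_k$ decreases with $k$, the active gaps are disjoint. Let $G$ be their union.

**Averaging over the scale.** Fix a good $k$ and $\rho\in[0,1]$. The positive root $A_k$ of (15) is monotone in $\zeta$, with

$$\Big|\frac{d\log A_k}{d\zeta}\Big|=\frac{\delta_k}{1+2\zeta\delta_k+\rho/A_k}\ge\frac{\ell_k}{400}.$$

The values of $\log\kappa$ with $\rho\in G_k$ thus have measure at least $\ell_k/4000$. By (12), (13) and (16), they all satisfy $\kappa\in[b\theta^3,R]$. This range has logarithmic length at most $\Lambda$.

By (14) and Fubini's theorem, some $\kappa\in[b\theta^3,R]$ makes the length of $G\cap[0,1]$ at least $1/16000$. For this $\kappa$,

$$P(u_0\in G)\ge\phi(1)/16000\ge c_0. \tag{18}$$

**Rescaling.** Fix this $\kappa$. From now on, $a_k$ and $\Delta_k$ denote the rescaled values. Differences of the $\tau_k$ are unchanged. Every active $k$ satisfies

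$$a_k\Delta_k\ge\frac{\theta\ell_k}{400}\ge\frac K{400},\qquad \Delta_k\ge\frac K{20\sqrt\theta},\qquad a_k^2\le2\theta-1,\qquad a_{k+1}\le20\sqrt\theta. \tag{19}$$

Each active gap has length at least $1/\sqrt\theta$, so there are at most $\sqrt\theta+2$ of them.

Let $J$ be the first index with $a_J\ge40\sqrt\theta$. If $k$ is active and $j\ge k$ has $a_j<40\sqrt\theta$, then $a_j\le800a_k$, so $j$ is regular by (12) and (13). Hence $J$ exists and $a_J\le8000\sqrt\theta$.

### E.2 A Rare Cluster on the Line

**Definitions.** Put $s=\theta^{-2}$ and $\eta=1/(1+e^\theta)$. Let $\bar q$ be uniform on the cluster $\{i\theta^{-3}:0\le i<\theta\}\subset[0,s]$. Let $q^*$ put mass $1-\eta$ at $-1$ and spread mass $\eta$ according to $\bar q$.

Write $\bar m_j$ and $m_j$ for the posterior means of $\bar q$ and $q^*$ at $a_j$. Let $w_j$ be the posterior probability of the cluster under $q^*$. Then

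$$m_j=-(1-w_j)+w_j\bar m_j,\qquad 0\le\bar m_j\le s.$$

Define $g_j(u)=a_ju+a_j^2/2-\theta$, which equals $a_j(u-f_j)$ for $j\ge1$. The posterior log odds are

$$\psi_j(u)=\log\frac{w_j}{1-w_j}=g_j(u)+\log\big\langle e^{a_ju\xi-a_j^2\xi^2/2}\big\rangle_{\xi\sim\bar q}.$$

For large $\theta$, we have three estimates.

- **(a)** If $g_j\le0$, then $\psi_j\le g_j+0.01$, because $a_ju\xi\le\theta s$.
- **(b)** If $j<J$ and $g_j\ge-\theta$, then $\psi_j\ge g_j-0.01$, because the exponent is at least $-a_j^2s\ge-1600/\theta$.
- **(c)** In all cases $\psi_j\ge g_j-\log\theta$, by keeping only the atom $\xi=0$.

Along a trajectory of the sampler for $q^*$, we abbreviate $g_j=g_j(u_j)$, and similarly for $w_j$ and $m_j$.

**Capture.** Let $k$ be active and suppose $g_k\ge-n_0$. By (b), $w_k\ge e^{-n_0}/3$. By (17) and $m_k\ge-(1-w_k)$,

$$u_{k+1}-f_{k+1}\ge u_k-f_k+w_k\Delta_k.$$

For large $K$, (19) then gives

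$$g_{k+1}\ge g_k+w_ka_k\Delta_k\ge1. \tag{20}$$

We claim that, for all $j>k$,

$$g_j+\theta\ge(g_{k+1}+\theta)\,a_j/a_{k+1}\qquad\text{and}\qquad m_j>-1/2. \tag{21}$$

The first inequality holds at $j=k+1$. Whenever it holds, $g_j\ge1$. If $j\ge J$, it also gives $g_j\ge\theta$, since $a_j\ge2a_{k+1}$. By (b) or (c), $w_j>1/2$, and so $m_j>-1/2$. The quantity $(g_j+\theta)/a_j=u_j+a_j/2$ therefore does not decrease in the next step. This proves (21) by induction. In particular, $\hat x_0>-1/2$.

**Late steps.** We have $m_j\le\bar m_j$ everywhere. We now show that

$$m_j(u)\ge\bar m_j(u-s)\qquad\text{for }j\ge J,\ u\ge0. \tag{22}$$

Write $a=a_j$. By (c),

$$\bar m_j(u)-m_j(u)\le2(1-w_j(u))\le2\theta\,e^{\theta-au-a^2/2}.$$

At any point of $[u-s,u]$, each atom of $\bar q$ has posterior weight at least $\theta^{-1}e^{-as(u+s)-a^2s^2/2}$. The posterior variance is at least $\theta^{-6}$ times the product of two such weights. Since $\bar m_j'$ is $a$ times this variance,

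$$\bar m_j(u)-\bar m_j(u-s)\ge sa\,\theta^{-8}e^{-2as(u+s)-a^2s^2}\ge\theta^{-10}e^{-au-a^2/4}.$$

As $a^2\ge1600\theta$, this exceeds the previous bound, which proves (22).

Now let $v_j$ be a trajectory of the sampler for $\bar q$. Each $\bar m_j$ with $j\ge J$ is strictly increasing and nonnegative. Induction from step $J$ gives two comparisons.

- If $u_J<v_J$, then $u_j<v_j$ at all later steps, and the output of $u$ is strictly smaller than that of $v$.
- If $u_J\ge0$ and $u_J>v_J+s$, then both inequalities persist by (22), and the output of $u$ is strictly larger.

**Reaching a gap.** Let $S$ be the map from initial noise to output for $\bar q$. We show that, for $q^*$ and every active $k$,

$$\hat x_0\in S(G_k)\quad\Longrightarrow\quad-2\le g_k\le-\tfrac12. \tag{23}$$

We use that $v_0\le v_J\le v_0+sa_J$ and that $s(1+a_J)\le C\theta^{-3/2}$.

Suppose first that $g_k<-2$. By (a), $w_k\le0.13$. Since $m_j\le s$ at all steps, (19) gives

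$$u_J\le f_k-0.87\Delta_k+sa_J<G_k^-.$$

The first comparison, with $v_0=G_k^-$, yields $\hat x_0<S(G_k^-)$.

Suppose next that $g_k>-1/2$. By (b), $w_k\ge0.37$. By (19) and (20), $g_{k+1}\ge a_k\Delta_k/4\ge\theta\ell_k/1600$. Then (21) gives

$$g_j\ge g_{k+1}+\theta(\tau_j-\tau_{k+1})\ge\theta(\tau_j-\tau_k)/1600\qquad\text{for }j>k.$$

For $k<j<J$, we have $1-w_j\le2e^{-g_j}$ by (b), and $\Delta_j\le a_J\ell_j$. Also $\tau_{j+1}-\tau_k\le11(\tau_j-\tau_k)$ by (13). The total leftward movement over these steps is therefore at most

$$\sum_{k<j<J}\Delta_j(1-w_j)\le2a_J\int_0^\infty e^{-\theta x/17600}\,dx\le\frac C{\sqrt\theta}.$$

Since $u_k\ge f_k-10/\sqrt\theta$, for large $K$ we obtain from (19)

$$u_J\ge f_k-0.63\Delta_k-\frac C{\sqrt\theta}>G_k^++s(1+a_J).$$

Here $G_k^+\ge0$, because $k$ is active. The second comparison, with $v_0=G_k^+$, yields $\hat x_0>S(G_k^+)$. This proves (23).

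**The front is rarely hit.** In this step, assume that the sampler for $q^*$ satisfies

$$P(\hat x_0>-1/2)\le2\eta. \tag{24}$$

Let $k$ be active. We first show that $u_0\mapsto g_k$ is convex on the half-line where $g_k\le-1/2$. For $j\ge1$, the inequality $g_j\le-1/2$ is equivalent to

$$u_j+a_j\le\frac{\theta-1/2}{a_j}+\frac{a_j}2.$$

The left side is nondecreasing in $j$, since $m_j\ge-1$. The right side is nonincreasing for $j\le k$, since $a_k^2\le2\theta-1$. So $g_k\le-1/2$ implies $g_j\le-1/2$ for all $1\le j\le k$.

Where $g_j\le-1/2$, estimate (a) gives $w_j\le0.4$, and so $1+m_j\le(1+s)w_j\le0.41$. The third central moment of the posterior is then at least

$$w_j\big(0.59^3-(1+s)\,0.41^2\big)>0.$$

As $m_j''$ is $a_j^2$ times this moment, $m_j$ is convex there. The first step is a translation. Thus $u_0\mapsto g_k$ is a composition of increasing convex maps on the half-line, as claimed.

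Let $E_k=\{-n_0\le g_k\le-1/2\}$. By (21), the output exceeds $-1/2$ on $E_k$. The output increases with $u_0$, and $2\eta<1/2$, so (24) forces $u_0>0$ on $E_k$.

The density of $g_k$ is $\phi(u_0)/(dg_k/du_0)$. It is therefore nonincreasing on $[-n_0,-1/2]$, which gives

$$P\big(-2\le g_k\le-\tfrac12\big)\le\frac{3/2}{n_0-1/2}\,P(E_k)\le\frac2{n_0}P(E_k).$$

The events $E_k$ for active $k$ are disjoint, because on $E_k$ every later $g_j$ is at least $1$. By (24), their probabilities sum to at most $2\eta$. With (23), we conclude that

$$P\big(\hat x_0\in S(G)\big)\le4\eta/n_0=c_0\eta/4. \tag{25}$$

**Error on the line.** Scaled by $\kappa$, the distribution $\bar q$ belongs to $\mathcal Q(H,R,b)$, by (12) and $\kappa\in[b\theta^3,R]$. If its error exceeds $c_0/4$, the theorem is proved. Assume that it does not.

The *cell* of an atom of $\bar q$ is the open interval of points strictly nearest to it. Let $\mathcal A$ be the set of atoms whose cells lie inside $S(G)$. Any other cell meeting $S(G)$ contains an endpoint of some $S(G_k)$, so there are at most $2\sqrt\theta+4$ such cells. By (18),

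$$c_0\le P\big(S(u_0)\in S(G)\big)\le\frac{|\mathcal A|+2\sqrt\theta+4}\theta+\frac{c_0}4.$$

For large $\theta$, this gives $|\mathcal A|\ge c_0\theta/2$, and hence $q^*(\mathcal A)\ge c_0\eta/2$.

The cells of the atoms in $\mathcal A$ are bounded, so they are also their cells for $q^*$. If (24) holds, then by (25) the sampler for $q^*$ selects an atom of $\mathcal A$ with probability at most $c_0\eta/4$. If (24) fails, we instead let $\mathcal A$ be the whole cluster, which has mass $\eta$ and is selected with probability more than $2\eta$.

In both cases, let $\pi=q^*(\mathcal A)$, and let $\hat\pi$ be the probability that the atom nearest to $\hat x_0$ is in $\mathcal A$. The interval between $\pi$ and $\hat\pi$ contains a subinterval of $[0,2\eta]$ of length $c_0\eta/4$.

### E.3 Independent Copies

**Membership.** Let

$$d=\Big\lfloor\frac1\eta\min\Big\{\frac14,\frac H{2\theta}\Big\}\Big\rfloor\ge1,$$

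and let $q$ be the product of $d$ copies of $q^*$, scaled by $\kappa$. Its separation is $\kappa\theta^{-3}\ge b$. Its variance is at most $\kappa^2d\eta(1+s)^2\le R^2$. Its entropy is at most

$$d\eta\big(\log(1/\eta)+1+\log\theta\big)\le2d\eta\theta\le H.$$

So $q\in\mathcal Q(H,R,b)$.

**Error.** The posterior factorises, so the sampler acts independently on each coordinate. The nearest atom is also found coordinate by coordinate. Consider the event that no coordinate of this atom lies in $\kappa\mathcal A$. By the mean value theorem and $d\eta\le1/4$,

$$\mathrm{Err}\ge\big|(1-\pi)^d-(1-\hat\pi)^d\big|\ge\frac{c_0\eta}4\,d\,(1-2\eta)^{d-1}\ge\frac{c_0\,d\eta}8\ge\frac{c_0}{16}\min\Big\{\frac14,\frac H{2\theta}\Big\}.$$

This proves (ii). The final statement of Theorem 3 follows by taking $\gamma=b/3$ in (i), since $\log(3RT/b)\le C\log(R/b)$ in the range of (ii). ∎
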